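# How Much Welfare Do Constrained Serial Dictatorships Lose?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a constrained serial dictatorship (CSD), $n$ agents share $m$ goods by picking in a fixed order, each taking her whole quota at once. Bouveret, Gilbert, Lang and Méroué studied how to optimize the quotas when rankings are drawn independently from a common distribution and additive utilities come from a common scoring vector. We ask how far the optimal CSD then is from the best allocation rule. We measure ex ante welfare up to one good per agent, in the worst case over scoring vectors.

Let $\lambda=\ln\ln(m/n)/\ln(m/n)$. Over all Plackett-Luce models, as $m/n\to\infty$ and uniformly in $n$, the worst-case fraction of the first best that the optimal CSD retains is $(1+o(1))(1/n+\lambda)$ for utilitarian welfare and $(1+o(1))\max\{1/n,\lambda\}$ for egalitarian welfare. A strategyproof mechanism that is not neutral retains a constant fraction on the same instances. For CSDs, the fraction is at least a constant over Mallows models, and it is $\Theta(1/\sqrt n)$ over arbitrary distributions when $n^2\le m\le e^{\sqrt n}$. We also determine, up to one good, the largest gap between the egalitarian and utilitarian optima of CSDs under prefix independence.

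## 1 Introduction

A designer who allocates indivisible goods deterministically, and who insists on strategyproofness, neutrality and nonbossiness, has to use a *constrained serial dictatorship* (CSD). The agents are called once each, and each takes a prescribed number of the remaining goods. Bouveret et al. [6] showed that quotas can be tuned to compensate late agents, and gave algorithms for finding the best quotas. Their criteria compare CSDs with one another. Our question is: *once the quotas are optimal, how much of the achievable welfare is still lost?*

If all agents have the same preferences, every complete allocation has the same total utility, so none of it is lost. If all values are independent and identically distributed and goods are many, at most a constant factor is lost [11]. One might expect partial agreement to fall between these two cases. It can be much worse than both.

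Suppose that Ann and Bob inherit some paintings, many more books, and far more postcards. Both prefer any painting to any book, and any book to any postcard. Within a category their tastes are independent, and each heir mostly cares about a small set of favourites. Ideally, both would get their favourites in all three categories. But in a CSD, Ann only reaches the books after taking all the paintings. Whatever her quota, at most one category is shared, so at most four of the six sets of favourites are served. How bad can this effect become, and is it the worst that can happen?

We answer these questions in the model of [6]. Rankings are independent draws from one distribution, utilities are additive and given by a scoring vector, and welfare is evaluated ex ante. We allow a slack of one good per agent. For the Plackett-Luce model, on which [6] focuses, we find the worst-case fraction of the first best retained by the optimal CSD, including its leading constant as $m/n\to\infty$. It is

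$$\frac1n+\frac{\ln\ln(m/n)}{\ln(m/n)}$$

for utilitarian welfare, and the maximum of the same two terms for egalitarian welfare. The example above, with more categories, is asymptotically the worst case. The matching guarantees come from geometrically growing quotas. When $n\ge\ln(m/n)$, a single CSD, depending only on $n$ and $m$, attains the utilitarian bound.

The loss depends on the model. It is bounded by a constant factor for Mallows distributions, and can be of order $\sqrt n$ for arbitrary ones. Under Plackett-Luce preferences it is not caused by strategyproofness alone, since giving up neutrality brings it down to a constant factor.

Section 2 reviews related work and Section 3 sets out the model. Section 4 turns efficient quotas into fair ones, given lower bounds on expected utilities. Section 5 supplies these bounds. Section 6 compares the optimal CSD with the first best. Proofs omitted from the text are in the Appendix.

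## 2 Related work

**Strategyproof allocation of indivisible goods.** CSDs go back to Pápai [13]. Babaioff and Manaker Morag [5] prove that, on strict additive valuations, they are exactly the deterministic mechanisms that are strategyproof, nonbossy and neutral. Without a prior their guarantees are poor: the fraction of the maximin share that they secure is of order $1/(m-n)$ [3, 5]. For chores, Aziz et al. [4] obtain an $O(\log(m/n))$-approximation of the maximin share. The idea of letting quotas vary geometrically appears in their work, for a different objective and with a different analysis.

**Picking sequences.** Bouveret and Lang [7] proposed evaluating a picking sequence through a scoring vector and a prior. Kalinowski et al. [12] show that alternation maximizes utilitarian welfare for two agents with Borda scores and uniform rankings. Bouveret et al. [6] apply the framework to CSDs, introduce prefix independence, and establish it for the Plackett-Luce model. They do not bound the distance from the optimal CSD to the first best.

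**Welfare under random preferences.** The closest work is by Halpern et al. [11]. When values are i.i.d. across both agents and goods, they use prophet inequalities to show that CSDs achieve about $0.745$ of the optimal expected welfare as $m$ grows, and about $0.854$ for two agents. Caragiannis et al. [8] obtain constant distortion for ordinal mechanisms with given quotas, when each agent's favourite bundle is uniformly distributed. In both papers all goods are equally likely to be favourites. We treat goods of unequal popularity, and show that a constant guarantee for CSDs survives under Mallows preferences but not under Plackett-Luce preferences. Our bound for arbitrary distributions resembles the $\Theta(\sqrt n)$ loss of random priority in one-sided matching [10].

## 3 Preliminaries: The model

There are $n\ge2$ agents $a_1,\dots,a_n$ and $m\ge n$ goods. Each agent's ranking is drawn independently from a distribution $\Psi$. Utilities are additive, and a good of rank $j$ is worth $s_j$, where $s_1\ge\dots\ge s_m\ge0$ and $s_1>0$. We use two families of distributions.

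- In the *Plackett-Luce* model (PL), each good $g$ has a weight $\nu_g>0$ and an independent clock that rings at an exponential time $X_g$ of rate $\nu_g$. Goods are ranked in the order in which they ring.
- In the *Mallows* model, goods are numbered $1,\dots,m$ along a reference ranking. A ranking with $d$ inversions has probability proportional to $\phi^d$, where $\phi\in[0,1]$.

A CSD is a vector $\boldsymbol k=(k_1,\dots,k_n)$ of non-negative integers with sum at most $m$. Agent $a_i$ takes her $k_i$ preferred goods among those left by $a_1,\dots,a_{i-1}$. Leftover goods can be given to $a_n$ without harming anyone, so allowing incomplete CSDs does not change any optimum.

A distribution is *prefix independent* if an agent's expected utility depends only on her quota $\kappa$ and on the number $\tau$ of earlier picks. This utility is then written $\mathtt{eu}(\kappa,\tau)$. Every PL distribution is prefix independent [6, Section 5].

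Let $SW^U(\boldsymbol k)$, $SW^N(\boldsymbol k)$ and $SW^E(\boldsymbol k)$ be the arithmetic mean, geometric mean and minimum of the agents' expected utilities. These are the utilitarian, Nash and egalitarian welfare of [6], put on a common scale. Write $\mathrm{OPT}^x=\max_{\boldsymbol k}SW^x(\boldsymbol k)$. The *first best* is

$$V=\frac1n\,\mathbb E\Big[\sum_g\max_i s_{\mathtt{rk}_i(g)}\Big],$$

where $\mathtt{rk}_i(g)$ is the rank of $g$ for $a_i$. No allocation rule has welfare above $V$ in any of the three senses. Giving each good to an agent who ranks it highest, with ties broken uniformly at random, gives every agent expected utility exactly $V$.

**Definition 1.** For a family $\mathcal F$ of distributions and $x\in\{U,N,E\}$, the *welfare ratio* of CSDs is

$$r^x_{\mathcal F}(n,m)=\inf_{\Psi\in\mathcal F,\ \boldsymbol s}\ \frac{\mathrm{OPT}^x+s_1}{V}.$$

Clearly $r^E_{\mathcal F}\le r^N_{\mathcal F}\le r^U_{\mathcal F}$. The term $s_1$ is the usual allowance of one good. Without it, identical rankings and $\boldsymbol s=(1,0,\dots,0)$ would make the egalitarian and Nash ratios zero.

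We use the standard decomposition of $\boldsymbol s$ into approval vectors. Put $c_j=s_j-s_{j+1}$, with $s_{m+1}=0$. Let $\mathrm{Top}_j$ be the set of the first $j$ goods of a random ranking, and let $p_j(g)=\Pr(g\in\mathrm{Top}_j)$. An agent who picks $\kappa$ goods from a set $S$ obtains

$$\sum_j c_j\min\{\kappa,|\mathrm{Top}_j\cap S|\}.\tag{1}$$

Define $v_j$ so that $nv_j$ is the expected size of the union of the $n$ agents' sets $\mathrm{Top}_j$.

**Observation 1.**

(a) We have $v_j\le\min\{j,m/n\}$, $\ V=\sum_jc_jv_j$, and $\sum_{j:\,v_j\ge1}c_jv_j\ge V-s_1$.

(b) If $|S|=m-\tau$, then $\sum_{g\in S}p_j(g)\ge v_j-\tau/n$.

*Proof.* The union has at most $\min\{nj,m\}$ elements. A good belongs to it exactly when its best rank is at most $j$, which gives the formula for $V$. The last part of (a) follows from $\sum_jc_j=s_1$. For (b), the union contains at most $\tau$ goods outside $S$, and in expectation at most $n\sum_{g\in S}p_j(g)$ goods of $S$. ∎

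## 4 Constructing a fair CSD

Bouveret et al. observe that utilitarian quotas may be unfair. Our first result shows that most of the average utility they produce can be secured for every agent, in the following sense.

**Proposition 1.** *Under prefix independence,*

$$\mathrm{OPT}^E+s_1\ \ge\ \frac{n}{2n-1}\,\mathrm{OPT}^U .$$

*For every $n$, no larger factor is valid for all $m$ and $\boldsymbol s$, even within the PL model.*

We derive it from a lemma that needs no prefix independence. Call a function $\gamma(\kappa,\tau)\ge0$ a *guarantee* if, in every CSD, an agent with quota $\kappa$ who is preceded by at most $\tau$ picks has expected utility at least $\gamma(\kappa,\tau)$.

A *template* of length $K$ is a sequence of integers $\boldsymbol T=(T_0,\dots,T_K)$ with $0=T_0\le\dots\le T_K=m$. Its quotas are $\kappa_i=T_i-T_{i-1}$, and we write

$$\gamma(\boldsymbol T)=\sum_{i=1}^K\gamma(\kappa_i,T_{i-1}).$$

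A template is thus a CSD for $K$ imaginary agents. It will be important that $K$ may be much larger than $n$.

**Lemma 1.** *For every guarantee $\gamma$ and every template $\boldsymbol T$ of length $K$,*

$$\mathrm{OPT}^E+s_1\ge\frac{\gamma(\boldsymbol T)}{n+K-1}.$$

*Proof.* Let $u$ be the right-hand side, which we may assume positive, and let $\gamma_i=\gamma(\kappa_i,T_{i-1})$. We have

$$\sum_i\lfloor\gamma_i/u\rfloor>\gamma(\boldsymbol T)/u-K=n-1.$$

Hence there are non-negative integers $n_i\le\gamma_i/u$ with sum $n$. We replace the $i$th imaginary agent by $n_i$ real agents, who together pick at most $\kappa_i$ goods. Their quotas are set by a moving knife, in the spirit of Dubins and Spanier [9].

Suppose that $n_i\ge1$ and that the quotas of the earlier groups are fixed. Let $S$ be the random set of goods that these groups leave. They have made at most $T_{i-1}$ picks, so $|S|\ge\kappa_i$. Let $w_t\le s_1$ be the expected score of the $t$th best good of $S$, for a ranking independent of $S$. If the next agent had quota $\kappa_i$, she would obtain $w_1+\dots+w_{\kappa_i}$. This sum is therefore at least $\gamma_i\ge n_iu$.

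For $0\le q\le n_i$, let $t_q$ be the least $t\ge 0$ with $w_1+\dots+w_t\ge qu$. This partial sum is less than $qu+s_1$. Give the $q$th agent of the group the picks numbered $t_{q-1}+1,\dots,t_q$ within the group.

Whoever makes the group's $t$th pick gets a good at least as valuable to her as her $t$th best good of $S$, because only $t-1$ goods of $S$ are gone. Her ranking is independent of $S$. So the $q$th agent has expected utility at least $w_{t_{q-1}+1}+\dots+w_{t_q}\ge u-s_1$. ∎

*Proof of Proposition 1.* The value $\mathtt{eu}(\kappa,\tau)$ is the expected utility of $a_2$ when $a_1$ takes $\tau$ goods. It is thus non-increasing in $\tau$, and so $\mathtt{eu}$ is a guarantee. Apply Lemma 1 with $K=n$ to a complete CSD of maximum utilitarian welfare. Tightness is proved in Appendix A. ∎

We will mostly use Lemma 1 in the following form.

**Corollary 1.** *If a guarantee $\gamma$ and a template $\boldsymbol T$ of length $K$ satisfy $\gamma(\boldsymbol T)\ge\beta(V-s_1)$ with $\beta>0$, then*

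$$\mathrm{OPT}^E+s_1\ge\frac{\beta}{n+K-1+\beta}\,V.$$

*Proof.* Lemma 1 gives $(n+K-1)(\mathrm{OPT}^E+s_1)\ge\beta(V-s_1)$. Add the inequality $\beta(\mathrm{OPT}^E+s_1)\ge\beta s_1$. ∎

## 5 Bounding the expected utility of an agent

We obtain a guarantee by letting an adversary choose the goods that have already been picked. Define

$$f_j(\kappa,\tau)=\min_{|S|=m-\tau}\mathbb E\min\{\kappa,|\mathrm{Top}_j\cap S|\},\qquad f=\sum_jc_jf_j .$$

Each $f_j$ is non-decreasing in $\kappa$ and non-increasing in $\tau$. The set offered to an agent is independent of her ranking, so by (1), $f$ is a guarantee for every $\Psi$.

**Observation 2.** Every template satisfies $f_j(\boldsymbol T)\ge j$ for all $j$. Hence $f(\boldsymbol T)\ge\sum_js_j\ge V$.

*Proof.* Since $|\mathrm{Top}_j\cap S|\ge j-\tau$, we have $f_j(\kappa_i,T_{i-1})\ge\min\{T_i,j\}-\min\{T_{i-1},j\}$. Sum over $i$, and use $\sum_jc_j\,j=\sum_js_j$ and $j\ge v_j$. ∎

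To do better, we need to know that an agent's available favourites do not come in rare large batches that exceed her quota. This holds in both of our models.

**Proposition 2.** *Let $\Psi$ be a PL or Mallows distribution. If $\kappa\ge1$ and $\sum_{g\in S}p_j(g)\ge\mu>0$, then*

$$\mathbb E\min\{\kappa,|\mathrm{Top}_j\cap S|\}\ \ge\ \Big(\frac1\mu+\frac2\kappa\Big)^{-1}.$$

Under PL, the events $g\in\mathrm{Top}_j$ can be positively correlated, as shown by Alexander [1]. The following substitute for negative correlation is enough. It is proved in Appendix B.

**Lemma 2.** *For PL and Mallows distributions and distinct goods $g,g'$,*

$$\Pr(g,g'\in\mathrm{Top}_j)\le2\,p_j(g)\,p_j(g').$$

*Proof of Proposition 2.* Let $Z=|\mathrm{Top}_j\cap S|$. Lemma 2 gives $\mathbb E[Z(Z-1)]\le2(\mathbb EZ)^2$. Checking the cases $Z\le\kappa$ and $Z>\kappa$ shows that

$$Z^2\le\min\{\kappa,Z\}\cdot\Big(Z+\frac{Z(Z-1)}\kappa\Big).$$

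Take square roots and apply the Cauchy-Schwarz inequality:

$$(\mathbb EZ)^2\le\mathbb E\min\{\kappa,Z\}\cdot\Big(\mathbb EZ+\frac{2(\mathbb EZ)^2}{\kappa}\Big).$$

The claim follows from $\mathbb EZ\ge\mu$. ∎

## 6 Comparing the optimal CSD with the first best

Put $L=\ln(m/n)$ and $\lambda=(\ln L)/L$. Below, $o(1)$ denotes a quantity that tends to $0$ as $L\to\infty$, uniformly in $n$, $\Psi$ and $\boldsymbol s$. Our main result is the following.

**Proposition 3.** *Over all Plackett-Luce distributions,*

$$r^U_{\mathrm{PL}}(n,m)=(1+o(1))\Big(\frac1n+\lambda\Big),\qquad r^E_{\mathrm{PL}}(n,m)=(1+o(1))\max\Big\{\frac1n,\lambda\Big\}.$$

For fixed $n$ and $m\to\infty$, the utilitarian ratio tends to $1/n$. By Observation 2, this is already guaranteed by giving every good to one agent.

The proof uses two lemmas, one for each direction.

### Geometric quotas

An agent collects nearly $v_j$ goods of her set $\mathrm{Top}_j$ if far fewer than $nv_j$ goods are gone and her quota is far larger than $v_j$. Geometric quotas let about equally many agents meet both conditions, whatever the size of $v_j$.

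Let $\varepsilon=1/\ln L$. Given a length $K$ and a shift $\theta\in[0,1)$, put

$$h=\frac{(1+\varepsilon)L}{K},\qquad y_i=m\,e^{(i-K+\theta)h}\quad(i\in\mathbb Z).$$

The *geometric template* $\boldsymbol T^\theta$ has $T_0=0$, $T_K=m$, and $T_i=\lfloor y_i\rfloor$ for $0<i<K$.

**Lemma 3.** *Let $\Psi$ be a PL distribution. Suppose that $L$ is large enough, $n\ge\varepsilon^2L$, and $n\le K\le n/\varepsilon$. Then:*

*(a) for some $\theta$, $\ f(\boldsymbol T^\theta)\ge(1-o(1))(1+K\lambda)(V-s_1)$;*

*(b) for every $\theta$, $\ f(\boldsymbol T^\theta)\ge(1-o(1))K\lambda\,(V-s_1)$.*

*Proof.* Note that $h\le2L/n\le2(\ln L)^2$. Fix $j$ with $v=v_j\ge1$, and consider the interval

$$I=\Big[\frac{2v}{\varepsilon(e^h-1)},\ \varepsilon nv\Big].$$

Call an integer $i$ *useful* if $y_{i-1}\in I$.

*Every useful $i$ lies in $\{1,\dots,K\}$.* We have $\varepsilon nv<m\le y_K$, so $i\le K$. The left end of $I$ is at least $2/(he^h)\ge(n/L)e^{-h}$. On the other hand, $y_{-1}<me^{-Kh}=ne^{-\varepsilon L}$. For large $L$ we have $\varepsilon L\ge h+\ln L$, so $y_{-1}$ lies to the left of $I$. Hence $i\ge1$.

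*Every useful $i$ contributes at least $(1-o(1))v$.* First, $T_{i-1}\le y_{i-1}\le\varepsilon nv$. Next, $\kappa_i\ge v/\varepsilon$. Indeed, for $i<K$,

$$\kappa_i\ge y_{i-1}(e^h-1)-1\ge2v/\varepsilon-1\ge v/\varepsilon.$$

For $i=K$, we have $\kappa_K\ge m-\varepsilon nv\ge(1-\varepsilon)nv\ge v/\varepsilon$, because $n\ge\varepsilon^2L$ and $L$ is large. Observation 1(b) and Proposition 2 now give

$$f_j(\kappa_i,T_{i-1})\ge\Big(\frac1{(1-\varepsilon)v}+\frac{2\varepsilon}{v}\Big)^{-1}=(1-o(1))v.$$

*There are many useful $i$.* The logarithm of the ratio of the endpoints of $I$ is

$$W=h+\ln\frac{\varepsilon^2n(1-e^{-h})}{2}.$$

We have $1-e^{-h}\ge\frac12\min\{h,1\}$, $\ nh\ge\varepsilon L$, and $n\ge\varepsilon^2L$. Thus

$$W\ge h+\ln(\varepsilon^4L/4)=h+(1-o(1))\ln L,\qquad\text{so}\qquad \frac Wh\ge1+(1-o(1))K\lambda.$$

The points $\ln y_i$ form a grid of step $h$. The number of useful $i$ is therefore at least $W/h-1$ for every $\theta$, and its mean is $W/h$ when $\theta$ is uniform.

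Multiply the resulting bounds on $f_j(\boldsymbol T^\theta)$ by $c_j$, sum over the $j$ with $v_j\ge1$, and apply Observation 1(a). This proves (b). It also proves the inequality in (a) on average over $\theta$, and hence for some $\theta$. ∎

### Tiered instances

We now formalize the example from the introduction. Take integers $R\ge1$ and $A,b\ge2$ with $2Anb^R\le m$. For $1\le\ell\le R$, tier $\ell$ consists of $M_\ell=Anb^\ell$ goods. The remaining goods form tier $R+1$. Every agent ranks the tiers in this order, and ranks the goods within each tier uniformly at random. Her *favourites* in tier $\ell\le R$ are her first $b^\ell$ goods of that tier. Put

$$j_\ell=M_1+\dots+M_{\ell-1}+b^\ell .$$

Define the scoring vector by $c_{j_\ell}=b^{-\ell}$ for $1\le\ell\le R$, and $c_j=0$ for all other $j$.

This distribution is the limit, as $t\to\infty$, of the PL distributions that give weight $t^{-\ell}$ to each good of tier $\ell$. There are finitely many profiles and CSDs, so $V$ and $\mathrm{OPT}^x$ are continuous in $\Psi$. A tiered instance therefore gives an upper bound on $r^x_{\mathrm{PL}}(n,m)$.

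**Lemma 4.** *Let $\delta=AR/(b-1)$. In the tiered instance:*

*(a) $V\ge(1-1/A)R$ and $s_1\le\delta$;*

*(b) $\mathrm{OPT}^U\le1+(R-1)/n+\delta$;*

*(c) if $R\le n$, then $\mathrm{OPT}^E\le1+n\delta/(n-R+1)$.*

*Proof.* A good of tier $\ell$ is a favourite of a given agent with probability $1/(An)$. Hence

$$v_{j_\ell}\ge Ab^\ell(1-e^{-1/A})\ge(1-1/A)b^\ell.$$

Also $s_1=\sum_\ell b^{-\ell}\le1/(b-1)$. This proves (a).

In a CSD the tiers are exhausted in order. So the number of goods that $a_i$ takes from each tier depends only on $\boldsymbol k$. Let $d_i$ be the number of tiers among $1,\dots,R$ from which she picks, and let

$$z_i=\sum_{\ell=1}^Rb^{-\ell}\cdot(\text{number of her goods in tiers before }\ell).$$

Her set $\mathrm{Top}_{j_\ell}$ consists of the tiers before $\ell$ and her $b^\ell$ favourites in tier $\ell$. Her utility is thus at most $d_i+z_i$ on every profile. Moreover,

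$$\sum_iz_i\le\sum_{\ell=1}^Rb^{-\ell}\,\frac{Anb^\ell}{b-1}=n\delta .$$

There are $R-1$ boundaries between the first $R$ tiers. Each is crossed during the turn of at most one agent, and $a_i$ crosses at least $d_i-1$ of them. Hence $\sum_id_i\le n+R-1$, which gives (b). It also follows that at least $n-R+1$ agents have $d_i\le1$. One of them has $z_i\le n\delta/(n-R+1)$, which gives (c). ∎

*Proof of Proposition 3.* **Lower bounds.** Apply Lemma 1 and Observation 2 to the template of length $1$. This gives

$$r^U_{\mathrm{PL}}\ge r^E_{\mathrm{PL}}\ge1/n.\tag{2}$$

If $n<\varepsilon^2L$, then $\lambda<\varepsilon/n$, and (2) is all we need. So assume $n\ge\varepsilon^2L$.

For utilitarian welfare, take $K=n$, so that the template is itself a CSD. Lemma 3(a) gives $\mathrm{OPT}^U\ge\alpha(V-s_1)$ with $\alpha=(1-o(1))(1/n+\lambda)\le1$. Hence $\mathrm{OPT}^U+s_1\ge\alpha V$.

For egalitarian welfare, take $K=\lfloor n/\varepsilon\rfloor$. By Lemma 3(b), Corollary 1 applies with $\beta=(1-o(1))K\lambda$. Since $n/K$ and $\beta/K$ are $o(1)$, it gives $r^E_{\mathrm{PL}}\ge(1-o(1))\lambda$. Together with (2), this is the claimed bound.

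**Upper bounds.** Take

$$A=\lceil\ln L\rceil,\qquad b=A^3\lceil L\rceil+1,\qquad R^*=\Big\lfloor\frac{L-\ln(2A)}{\ln b}\Big\rfloor=\frac{1+o(1)}{\lambda}.$$

Every $R\le R^*$ satisfies $2Anb^R\le m$ and $\delta\le A^{-2}$. With $R=R^*$, Lemma 4 gives

$$r^U_{\mathrm{PL}}\le\frac{1+R/n+2\delta}{(1-1/A)R}=(1+o(1))\Big(\frac1n+\lambda\Big).$$

With $R=\min\{R^*,\,n-\lfloor n/A\rfloor\}$, we have $n-R+1>n/A$. Lemma 4 then gives

$$r^E_{\mathrm{PL}}\le\frac{1+A\delta+\delta}{(1-1/A)R}=(1+o(1))\max\Big\{\frac1n,\lambda\Big\}.\qquad∎$$

The same argument gives quotas that require no knowledge of the weights or of the scoring vector.

**Corollary 2.** *Suppose $n\ge L$. The geometric template with $K=n$ and $\theta=0$ is a CSD that depends only on $n$ and $m$. For every PL distribution and every scoring vector, it satisfies*

$$SW^U+s_1\ge(1-o(1))\,r^U_{\mathrm{PL}}(n,m)\,V.$$

*Proof.* Lemma 3(b) gives $SW^U\ge(1-o(1))\lambda(V-s_1)$. When $n\ge L$, Proposition 3 gives $r^U_{\mathrm{PL}}=(1+o(1))\lambda$. ∎

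### Impact of the distribution

In the experiments of [6], Mallows distributions and PL distributions with geometric weights behave very similarly. As full families, the two models differ.

**Proposition 4.** *Over all Mallows distributions, $r^E_{\mathrm{Mallows}}(n,m)\ge1/171$ for all $m\ge n\ge2$.*

For arbitrary distributions Lemma 2 fails, and the loss becomes polynomial in $n$.

**Proposition 5.** *Suppose $n^2\le m\le e^{\sqrt n}$. Over all distributions on rankings,*

$$\frac1{33\sqrt n}\le r^E_{\mathrm{all}}(n,m)\le r^U_{\mathrm{all}}(n,m)\le\frac8{\lfloor\sqrt n\rfloor}.$$

### Impact of neutrality

A mechanism that may use the names of the goods can split them into blocks and run a separate CSD on each block. For additive utilities this remains strategyproof. Such splittings also occur in the two-agent characterization of Amanatidis et al. [2].

**Proposition 6.** *For every PL distribution there is a deterministic mechanism, strategyproof and nonbossy for additive utilities, that gives every agent expected utility at least $V/12-s_1$ for every scoring vector. It depends only on $n$ and on the order of the goods by weight.*

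Propositions 4, 5 and 6 are proved in Appendix C.

## 7 Discussion

We comment on the scope of these results.

First, large losses require steep scores. With Borda scores we have $nV\le m^2$, so by Observation 2 every complete CSD has $SW^U\ge V/2$ under every distribution. Experiments with Borda scores therefore cannot reveal the utilitarian loss described here.

Second, drawing the CSD at random does not remove the loss. A lottery over orders and quotas has utilitarian welfare at most $\mathrm{OPT}^U$, and a uniformly random order with optimal quotas gives every agent exactly this amount. For such lotteries, all three ratios equal $r^U$.

Third, Proposition 3 determines the Nash ratio asymptotically when $n\lambda\to0$ or $n\lambda\to\infty$. When $n$ is of order $1/\lambda$, it determines it only within a factor $2+o(1)$.

Fourth, our guarantees are ex ante and say nothing about fairness on a particular profile. The error terms in Proposition 3 decrease slowly, and we have not optimized the constants in Propositions 4 to 6.

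## 8 Conclusion

For independent, identically distributed rankings and a common scoring vector, with welfare measured ex ante and up to one good, we have shown the following.

1. Under Plackett-Luce preferences, the optimal CSD can lose an unbounded factor. Tiers of rapidly growing size are asymptotically the worst case.
2. Geometric quotas attain the optimal utilitarian ratio asymptotically, and splitting them among the agents attains the optimal egalitarian ratio.
3. Under prefix independence, the egalitarian and utilitarian optima of CSDs differ by a factor of at most $2-1/n$, and this is tight.
4. The loss is bounded under Mallows preferences, and under Plackett-Luce preferences if neutrality is dropped.

The table collects the welfare ratios, with $\lambda=\ln\ln(m/n)/\ln(m/n)$.

| Distributions | Mechanisms | Egalitarian | Utilitarian |
|---|---|---|---|
| Mallows | CSDs | $\Omega(1)$ | $\Omega(1)$ |
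| PL, $m/n\to\infty$ | CSDs | $\sim\max\{1/n,\lambda\}$ | $\sim 1/n+\lambda$ |
| All, $n^2\le m\le e^{\sqrt n}$ | CSDs | $\Theta(1/\sqrt n)$ | $\Theta(1/\sqrt n)$ |
| PL | one CSD per block | $\Omega(1)$ | $\Omega(1)$ |

# Appendix

## A Omitted Proofs of Section 4

*Proof of tightness in Proposition 1.* Take the tiered instance with $R=n$ and $m=2Anb^n$. Lemma 4 gives $\mathrm{OPT}^E+s_1\le1+(n+1)\delta$.

Consider the CSD in which $a_i$ stops after pick number $j_i$. Agent $a_i$ gets all her favourites in tier $i$, which contributes $1$ to her utility through the term $c_{j_i}$. If $i\ge2$, she also gets all of tier $i-1$ except the $b^{i-1}$ goods taken by $a_{i-1}$. Each of her favourites in that tier is still available with probability $1-1/(An)$. This contributes $1-1/(An)$ in expectation through the term $c_{j_{i-1}}$. Hence

$$\mathrm{OPT}^U\ge\frac{2n-1-1/A}{n}.$$

Let $b\to\infty$ and then $A\to\infty$. The resulting upper bound on $(\mathrm{OPT}^E+s_1)/\mathrm{OPT}^U$ tends to $n/(2n-1)$. By continuity, PL distributions come arbitrarily close to it. ∎

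## B Omitted Proofs of Section 5

*Proof of Lemma 2.* The cases $j=1$ and $j=m$ are immediate, so let $2\le j\le m-1$. Call the $m-2$ goods different from $g$ and $g'$ the *other* goods.

**Plackett-Luce.** Let $Y$ be the time of the $(j-1)$th ring among the other goods. Both $g$ and $g'$ are in $\mathrm{Top}_j$ exactly when $\max\{X_g,X_{g'}\}<Y$. Also, $X_g<Y$ implies $g\in\mathrm{Top}_j$, and likewise for $g'$. By symmetry it suffices to prove

$$\Pr(X_g<X_{g'}<Y)\le\Pr(X_g<Y)\,\Pr(X_{g'}<Y).\tag{3}$$

Condition on $X_g=t$, on $X_{g'}>t$, and on the set $D$ of other goods that have rung by time $t$, where $|D|\le j-2$. These conditions together describe the event $X_g<\min\{X_{g'},Y\}$, whose probability is at most $\Pr(X_g<Y)$.

By memorylessness, the clocks that have not rung start afresh at time $t$. We have $X_{g'}<Y$ exactly when at most $j-2-|D|$ other goods outside $D$ ring before $g'$. Give fresh independent clocks to the goods of $D$ as well. The event then implies that at most $j-2$ of all the fresh clocks of other goods ring before that of $g'$. The latter event has probability $\Pr(X_{g'}<Y)$, which proves (3).

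**Mallows.** The case $\phi=0$ is deterministic, so let $\phi>0$. A ranking with $\mathrm{Top}_j=S$ has $\sum_{g\in S}g-j(j+1)/2$ inversions between $S$ and its complement. Summing over the orders inside $S$ and inside its complement gives a factor that does not depend on $S$. Thus

$$\Pr(\mathrm{Top}_j=S)\ \propto\ \prod_{g\in S}\phi^{g}.\tag{4}$$

Distributions of this form are known to have negative pairwise correlations, and we recall the argument. Let $e_q$ be the $q$th elementary symmetric polynomial in the weights, in (4), of the other goods. The probabilities that $\mathrm{Top}_j$ contains both goods, only $g$, only $g'$, or neither are proportional to

$$\phi^{g+g'}e_{j-2},\qquad\phi^ge_{j-1},\qquad\phi^{g'}e_{j-1},\qquad e_j .$$

The covariance of the two indicators has the sign of $e_{j-2}e_j-e_{j-1}^2$. This is at most zero by Newton's inequalities. ∎

## C Omitted Proofs of Section 6

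*Proof of Proposition 4.* If $\phi=0$, then $nv_j=j$, and every template has $f_j(\boldsymbol T)\ge nv_j$ by Observation 2. Otherwise put $w=\min\{m,1/\ln(1/\phi)\}$, with $w=m$ when $\phi=1$. Let

$$y_i=\frac{wi}{n-i}\quad(0\le i<n),\qquad y_n=\infty,\qquad T_i=\lfloor\min\{m,y_i\}\rfloor.$$

We show that

$$f_j(\boldsymbol T)\ge nv_j/85\quad\text{whenever }v_j\ge1.\tag{5}$$

The proposition then follows from Observation 1(a) and Corollary 1, with $K=n$ and $\beta=n/85$.

Fix such a $j$, and write $p=p_j$, $v=v_j$ and $M=nv\le m$. For $g<g'$, exchanging the two goods in (4) gives

$$\Pr(g'\in\mathrm{Top}_j,\ g\notin\mathrm{Top}_j)=\phi^{g'-g}\Pr(g\in\mathrm{Top}_j,\ g'\notin\mathrm{Top}_j).$$

By Lemma 2, the left-hand side is at least $(1-2p(g))p(g')$. We deduce

$$\phi^{g'-g}p(g)\le p(g')\le p(g),\qquad(1-2p(g))\,p(g')\le\phi^{g'-g}p(g).\tag{6}$$

In particular $p$ is non-increasing. So $p(g)\le j/g$, and every set of $m-\tau$ goods has total probability at least $H(\tau)=\sum_{g>\tau}p(g)$.

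*Case 1: $M\le32j$.* Observation 2 gives $f_j(\boldsymbol T)\ge M/32$.

*Case 2: $M\le w$.* Consider the indices $i\ge1$ with $i-1\le n/3$. There are more than $n/3$ of them. Each has $\tau=T_{i-1}\le w/2\le m/2$. By (6),

$$H(\tau)\ge\phi^\tau\sum_{g\le m-\tau}p(g)\ge e^{-1/2}\,\frac j2\ge\frac v4 .$$

If $T_i=m$, then $\kappa_i\ge m/2\ge v/2$. Otherwise $y_i-y_{i-1}\ge w/n\ge v$ gives $\kappa_i\ge\lfloor v\rfloor\ge v/2$. By Proposition 2, each of these indices contributes at least $v/8$. Hence $f_j(\boldsymbol T)\ge M/24$.

*Case 3: $M>\max\{32j,w\}$.* Then $w<m$, so $\phi=e^{-1/w}$. Put $D=\lfloor M/4\rfloor$ and $Q=vM/w$. We have $D\ge8j$, $D\ge M/5$ and $Q\ge1$.

For $g>D$ we have $p(g)\le1/8$. So (6) gives $p(g+D)\le\frac43e^{-D/w}p(g)$ whenever $g+D\le m$. Summing, $H(2D)\le\frac43e^{-D/w}H(D)$. Observation 1(b) gives $H(2D)\ge v/2$. Using $e^t\ge et$, we obtain

$$H(D)\ge\frac38\,v\,e^{D/w}\ge\frac{3e}{40}\,Q\ge\frac Q5 .$$

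Let $\kappa_i'=\min\{T_i,D\}-\min\{T_{i-1},D\}$. These numbers sum to $D$, and $\kappa'_i\le\kappa_i$. Suppose $\kappa_i'>0$. Then $y_{i-1}<D$, so $H(T_{i-1})\ge Q/5$.

Put $y=\min\{y_i,D\}$. Since $1/(y_i+w)=(n-i)/(wn)$, we have

$$\frac1{y_{i-1}+w}-\frac1{y+w}\le\frac1{wn}.$$

Therefore

$$\kappa_i'\le1+y-y_{i-1}\le1+\frac{(D+w)^2}{wn}\le1+\frac{25}{16}Q\le3Q.$$

Proposition 2 gives $f_j(\kappa_i,T_{i-1})\ge(5/Q+2/\kappa_i')^{-1}\ge\kappa_i'/17$. Summing over $i$, we get $f_j(\boldsymbol T)\ge D/17\ge M/85$. This proves (5). ∎

*Proof of Proposition 5.* **Lower bound.** Let $T_0=0$ and $T_i=\lfloor m^{i/n}\rfloor$ for $1\le i\le n$. We have $m^{1/n}\le e^{1/\sqrt n}\le1+2/\sqrt n$ and $m^{(i-1)/n}\le T_{i-1}+1$. Hence

$$\kappa_i\le3+2T_{i-1}/\sqrt n.$$

Fix $j$ with $v=v_j\ge1$. We claim that $f_j(\boldsymbol T)\ge\sqrt n\,v/16$. If $j\ge\sqrt n\,v$, this follows from Observation 2.

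Otherwise, consider the indices $i$ with $T_{i-1}\le nv/2$. Their quotas sum to at least $nv/2$, and each is at most $4\sqrt n\,v$. Let $S$ be any set of $m-T_{i-1}$ goods, and let $Z=|\mathrm{Top}_j\cap S|$. Both $Z$ and $\kappa_i$ are at most $4\sqrt n\,v$, so

$$\min\{\kappa_i,Z\}\ge\frac{\kappa_iZ}{4\sqrt n\,v}.$$

Observation 1(b) gives $\mathbb EZ\ge v/2$. Thus $f_j(\kappa_i,T_{i-1})\ge\kappa_i/(8\sqrt n)$, and summing proves the claim. Observation 1(a) and Corollary 1, with $K=n$ and $\beta=\sqrt n/16$, give the lower bound.

**Upper bound.** Let $q=\lfloor\sqrt n\rfloor$. Take disjoint bundles $B_0,\dots,B_q$ of $n$ goods each, which is possible since $(q+1)n\le n^2$. Every agent ranks all their goods above the remaining goods. For each $\ell\in\{1,\dots,q\}$ she ranks $B_\ell$ first with probability $1/n$. With the remaining probability she ranks $B_0$ first. Let $s_j=1$ for $j\le n$ and $s_j=0$ otherwise.

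Each $B_\ell$ with $\ell\ge1$ is ranked first by some agent with probability at least $1-1/e$. Hence $V\ge q/2$.

In a CSD, the goods of $B_0$ produce total utility at most $n$. The goods of the other bundles can only be taken during the first $(q+1)n$ picks. The agent making each of these picks is fixed in advance, and she values some good outside $B_0$ with probability $q/n$. The expected total utility is thus at most $n+q(q+1)\le3n$. So $\mathrm{OPT}^U+s_1\le4$, and the ratio is at most $8/q$. ∎

*Proof of Proposition 6.* Number the goods so that $\nu_1\ge\dots\ge\nu_m$. Cut this list into consecutive blocks $B_0,B_1,\dots$, where $B_\ell$ has $2^{\ell+1}n$ goods and the last block may be incomplete. On each complete block $B_\ell$, run the CSD in which every quota is $2^\ell$. Give all leftover goods to $a_n$. Half of each block thus stays available to every agent, as in the usual proofs of prophet inequalities with factor $1/2$.

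An agent's report does not affect the goods offered to her, and reporting truthfully gives her a best allowed subset of each block. So the mechanism is strategyproof for additive utilities. Her report affects the others only through her bundle, so it is nonbossy.

Fix $j$. We first check that $p_j$ is non-increasing. Let $g<g'$. On the event $\{g\in\mathrm{Top}_j,\ g'\notin\mathrm{Top}_j\}$ we have $X_g<X_{g'}$. Exchanging the two clock values maps this event onto $\{g'\in\mathrm{Top}_j,\ g\notin\mathrm{Top}_j\}$. It multiplies the density by $e^{-(\nu_g-\nu_{g'})(X_{g'}-X_g)}\le1$. Hence $p_j(g')\le p_j(g)$.

For a complete block $B_\ell$, let $\pi_\ell$ be the value of $p_j$ at its last good. Each agent is offered at least $2^\ell n$ goods of this block, and this set is independent of her ranking. By Proposition 2, the expected number of goods of her $\mathrm{Top}_j$ that she takes from the block is at least

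$$\Big(\frac1{2^\ell n\pi_\ell}+\frac2{2^\ell}\Big)^{-1}\ge\frac{2^\ell}3\min\{1,n\pi_\ell\}.$$

On the other hand, $B_{\ell+1}$ has at most $2^{\ell+2}n$ goods, each with $p_j(g)\le\pi_\ell$. Therefore

$$v_j\le\frac1n\sum_g\min\{1,np_j(g)\}\le2+4\sum_{\ell:\ B_\ell\text{ complete}}2^\ell\min\{1,n\pi_\ell\}.$$

So every agent receives in expectation at least $(v_j-2)/12$ goods of her $\mathrm{Top}_j$. Multiplying by $c_j$ and summing over $j$, her expected utility is at least $(V-2s_1)/12\ge V/12-s_1$. ∎
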